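\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ind}{{\bf 1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\Cov}{{\sf Cov}}
\newcommand{\Hyp}{\textsf{Hyp}}
\newcommand{\dd}{\xrightarrow[n]{(d)}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]

\renewcommand{\baselinestretch}{1.2}
\begin{document}

\begin{center}
{\LARGE\bf A short proof of the functional central limit theorem for the partial sums of sorted i.i.d.\ random variables, under a second moment condition\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider i.i.d.\ random variables $X_1,X_2,\dots$ in $[0,1]$ and a measurable function $f$ with $\E(f(X_1)^2)<+\infty$. We give a short proof of the functional central limit theorem for $t\mapsto\sum_{i=1}^n f(X_i)\ind_{X_i\leq t}$, a result that Marckert and Renault obtained under a stronger hypothesis. Once its terms are multiplied by independent standard Gaussian variables, this process is exactly a time-changed Brownian motion. Its oscillations are then controlled by the continuity of Brownian paths, with no chaining argument and no tightness criterion.
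\end{abstract}

\section{Introduction}

Throughout, $X,X_1,X_2,\dots$ are i.i.d.\ random variables (r.v.) in $[0,1]$. Their law $\mu$ is arbitrary, and $F$ is its distribution function. Given a Borel function $f:[0,1]\to\R$ with $\E(f(X)^2)<+\infty$, put
\[
Z_n(t)=\frac1n\sum_{i=1}^n f(X_i)\ind_{X_i\leq t},\qquad Z(t)=\E\big(f(X)\ind_{X\leq t}\big),\qquad t\in[0,1].
\]
As $t$ grows, $nZ_n(t)$ adds up the values of $f$ along the sorted sample. The fluctuations of these partial sums are described by
\[
Y_n(t)=\sqrt n\,\big[Z_n(t)-Z(t)\big].
\]
We regard $Y_n$ as a random element of the space $D[0,1]$ of c\`adl\`ag functions, with the Skorokhod topology. Let $Q(u)=\inf\{t\in[0,1]:F(t)\geq u\}$ be the quantile function of $\mu$, and let $B$ be a standard Brownian motion. Moments conditional on a null event are set to $0$. Our purpose is to give a short proof of the following statement.

\begin{theo}\label{theo:main}
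Let $(X_i,i\geq1)$ be i.i.d.\ r.v.\ in $[0,1]$, and let $f:[0,1]\to\R$ be a Borel function with $\E(f(X)^2)<+\infty$. Then
\[
Y_n\dd Y\qquad\text{in }D[0,1],
\]
where $Y$ is the centered Gaussian process such that, for $0\leq s\leq t\leq1$,
\begin{align}
\Var(Y_s)&=F(s)\Var(f(X)\,|\,X\leq s)+F(s)(1-F(s))\,\E(f(X)\,|\,X\leq s)^2,\label{eq:var}\\
\Cov(Y_s,Y_t-Y_s)&=-F(s)(F(t)-F(s))\,\E(f(X)\,|\,X\leq s)\,\E(f(X)\,|\,s<X\leq t).\label{eq:cov}
\end{align}
This process can be realised as
\begin{equation}\label{eq:rep}
Y_t=\int_0^{F(t)}f(Q(u))\,dB(u)-Z(t)B(1).
\end{equation}
\end{theo}

Marckert \& Renault \cite[Thm.~1]{MR} state this convergence, with \eqref{eq:var} and \eqref{eq:cov}, under a hypothesis called \Hyp. It asks for an increasing function $T:[0,1]\to\R^+$ such that $x/T(x)$ is bounded, $T(x)\ln x\to0$ as $x\to0$, and
\[
\mu(I)\,\Var(f(X)\,|\,X\in I)\leq T(\mu(I))\qquad\text{for every interval }I\subset[0,1].
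\]
The choice $I=[0,1]$ gives $\E(f(X)^2)<+\infty$, so Theorem~\ref{theo:main} contains their result. It also covers cases where \Hyp\ fails. Take $X$ uniform and $f(x)=1/(\sqrt x\,L(x))$ for $x>0$, with $L(x)=\ln(e/x)$. Then $\int_0^x f^2=1/L(x)$ and $\int_0^x f\leq2\sqrt x/L(x)$. Thus $\E(f(X)^2)=1$, while $I=[0,x]$ forces $T(x)\geq1/L(x)-4/L(x)^2$, which rules out $T(x)\ln x\to0$.\medskip

The case $f=1$ is Donsker's theorem \cite{D52}; Marckert \cite{M} gives a simple derivation of it from the invariance principle for random walks. For general $f$, the proof in \cite{MR} compares the sample with a Poisson process, isolates the large atoms of $\mu$, and splits $Y_n$ into two processes. One is treated by maximal inequalities and tail estimates, and the other by Donsker's theorem.

We claim no novelty for the removal of \Hyp, since two known methods give the convergence under the second moment condition alone.
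\begin{itemize}
\item The class ${\cal F}_f=\{f\ind_{[0,t]},\,t\in[0,1]\}$ is covered by $O(\varepsilon^{-2})$ brackets of size $\varepsilon$ in $L^2(\mu)$, so it is a Donsker class by Ossiander's theorem \cite{O}. It is also a VC subgraph class with envelope $|f|$, which leads to the same conclusion \cite[Sections 2.5 and 2.6]{VW}. This is enough, the uniform topology being finer than Skorokhod's. The work is then done by the chaining arguments behind these general theorems.
\item One can bound the expected product of the squares of two adjacent increments, and apply the moment criterion of Chentsov and Billingsley \cite[Thm.~13.5]{BIL}. Stute \cite{S} treats in this way, after a quantile transformation, the closely related empirical process marked by regression errors. This is the most direct earlier method that we know of. Besides the moment computation, it rests on the maximal inequalities of \cite[Section 10]{BIL}, on the description of the compact subsets of $D[0,1]$, and on Prokhorov's theorem.
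\end{itemize}

The proof below uses neither these criteria nor any other functional limit theorem. We multiply the summands by independent Gaussian variables. Given the sample, the result is a Brownian motion run with the clock $t\mapsto\frac1n\sum_{i\leq n}f(X_i)^2\ind_{X_i\leq t}$. The clock converges by the law of large numbers, and Brownian paths are continuous. These two facts replace the whole tightness argument.\medskip

\noindent{\bf Note.} The ingredients are classical. Gaussian symmetrisation comes from probability in Banach spaces, see Ledoux \& Talagrand \cite{LT}; Pollard \cite{P} presents it for empirical processes, where it prepares a chaining bound. Closest in spirit is the work of Gin\'e \& Zinn \cite{GZ}, who deduce the uniform Donsker property of a class from the regularity of the associated Gaussian processes. The quantile transformation is standard, and so is the approximation scheme \eqref{eq:three}, which is that of \cite[Thm.~3.2]{BIL}. Our contribution is to observe that here the symmetrised process can be identified instead of estimated, and that a complete proof follows for every square integrable~$f$.\medskip

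Apart from the strong law of large numbers and the central limit theorem in $\R^d$, we use the following textbook facts, where $\|x\|=\sup_{u\in[0,1]}|x(u)|$.
\begin{itemize}
\item[(a)] The paths of $B$ are continuous, and $\E(\sup_{s\leq a}B(s)^2)\leq4a$ for $a\geq0$ (Doob's inequality).
\item[(b)] The Wiener integrals $\int_0^1h\,dB$, $h\in L^2[0,1]$, form a centered Gaussian family whose covariance is the scalar product of $L^2[0,1]$. For each $h$, the process $u\mapsto\int_0^uh\,dB$ has a continuous version (it is distributed as $u\mapsto B(\int_0^uh^2)$).
\item[(c)] The Skorokhod topology is defined by a metric $d$ with $d(x,y)\leq\|x-y\|$, and its Borel $\sigma$-field is generated by the coordinates \cite[Section 12]{BIL}. As in any metric space, convergence in distribution may be tested on bounded Lipschitz functions \cite[proof of Thm.~2.1]{BIL}.
\end{itemize}

\section{Proof of Theorem \ref{theo:main}}

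We first pass to uniform variables and identify the finite dimensional distributions (FDD) of the limit. Since $Q(u)\leq t$ if and only if $u\leq F(t)$, we may assume that $X_i=Q(U_i)$, where the $U_i$ are i.i.d., uniform on $[0,1]$ and independent of $B$. The function $g=f\circ Q$ belongs to $L^2[0,1]$. For $u\in[0,1]$ put $\xi_i(u)=g(U_i)\ind_{U_i\leq u}$ and
\[
V_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\xi_i(u)-\int_0^ug\Big),\qquad
V(u)=\int_0^ug\,dB-B(1)\int_0^ug.
\]
Then $Y_n=V_n\circ F$, and the process \eqref{eq:rep} is $Y=V\circ F$. By (b), $V$ is a continuous centered Gaussian process, and
\[
\Cov(V(u),V(v))=\int_0^{u\wedge v}g^2-\int_0^ug\int_0^vg=\Cov(\xi_1(u),\xi_1(v)).
\]
The FDD of $V_n$ therefore converge to those of $V$, by the central limit theorem. Taking $u=F(s)$ and $v=F(t)$ with $s\leq t$, we also find
\[
\Var(Y_s)=\E\big(f(X)^2\ind_{X\leq s}\big)-Z(s)^2,\qquad \Cov(Y_s,Y_t-Y_s)=-Z(s)\big(Z(t)-Z(s)\big).
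\]
Written with conditional moments, these are \eqref{eq:var} and \eqref{eq:cov}.\medskip

To go from the FDD to the paths, define for $x\in D[0,1]$ and an integer $K\geq1$
\[
\pi_Kx(u)=x\big(\lfloor Ku\rfloor/K\big),\qquad \omega_K(x)=\|x-\pi_Kx\|.
\]
The map $\omega_K$ is a seminorm, and $\omega_K(x)\leq2\|x\|$. It is measurable, since the supremum may be taken over rational $u$. If $x$ is continuous, then $\omega_K(x)\to0$ as $K\to\infty$. All that we need is
\begin{equation}\label{eq:goal}
\lim_{K\to\infty}\limsup_{n\to\infty}\E\,\omega_K(V_n)=0.
\end{equation}
Indeed, let $\Psi:D[0,1]\to\R$ be bounded and $1$-Lipschitz for $d$. As $F$ is nondecreasing and right-continuous, $x\mapsto x\circ F$ maps $D[0,1]$ into itself. By (c), $\Phi(x)=\Psi(x\circ F)$ is bounded, measurable and $1$-Lipschitz for $\|\cdot\|$, whence
\begin{equation}\label{eq:three}
\begin{split}
|\E\Psi(Y_n)-\E\Psi(Y)|\leq\E\,\omega_K(V_n)&+|\E\Phi(\pi_KV_n)-\E\Phi(\pi_KV)|\\
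&+\E|\Phi(\pi_KV)-\Phi(V)|.
\end{split}
\end{equation}
The second term tends to $0$ as $n\to\infty$, because $\Phi(\pi_Kx)$ is a bounded continuous function of $(x(j/K),0\leq j\leq K)$. The third tends to $0$ as $K\to\infty$ by bounded convergence, because $V$ is continuous. So \eqref{eq:goal} gives $\E\Psi(Y_n)\to\E\Psi(Y)$, which is the theorem.\medskip

We obtain \eqref{eq:goal} by comparing $V_n$ with the Brownian motion $B$ run with the clock
\[
H_n(u)=\frac1n\sum_{i=1}^ng(U_i)^2\ind_{U_i\leq u}.
\]

\begin{lem}\label{lem:comp}
For $g\in L^2[0,1]$ and all $n,K\geq1$,
\[
\E\,\omega_K(V_n)\leq\sqrt{2\pi}\;\E\,\omega_K(B\circ H_n).
\]
\end{lem}

\noindent{\bf Proof of the Lemma.} Take a copy $(U_i')$ of $(U_i)$ and a sequence $(G_i)$ of i.i.d.\ standard Gaussian r.v., the three sequences being independent. Define $\xi_i'$ from $U_i'$ as $\xi_i$ is defined from $U_i$. Since $\E|G_i|=\sqrt{2/\pi}$,
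\[
\sqrt{2n/\pi}\;V_n(u)=\E\Big(\sum_{i=1}^n|G_i|\big(\xi_i(u)-\xi_i'(u)\big)\;\Big|\;U_1,\dots,U_n\Big).
\]
Hence
\begin{align*}
\sqrt{2n/\pi}\;\E\,\omega_K(V_n)
&\leq\E\,\omega_K\Big(\sum_{i=1}^n|G_i|(\xi_i-\xi_i')\Big)\\
&=\E\,\omega_K\Big(\sum_{i=1}^nG_i(\xi_i-\xi_i')\Big)
\;\leq\;2\,\E\,\omega_K\Big(\sum_{i=1}^nG_i\xi_i\Big).
\end{align*}
The first step is Jensen's inequality: we move the absolute value and the supremum that define $\omega_K$ inside the conditional expectation. The second holds because exchanging $U_i$ and $U_i'$ whenever $G_i<0$ preserves the joint law of the three sequences. The third is the triangle inequality.

Given $U_1,\dots,U_n$, the process $n^{-1/2}\sum_{i=1}^nG_i\xi_i$ is centered Gaussian with covariance
\[
\frac1n\sum_{i=1}^n\xi_i(u)\xi_i(v)=H_n(u\wedge v),
\]
and so is $B\circ H_n$. These two c\`adl\`ag processes thus have the same law, and the lemma follows.~$\Box$

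\subsection*{Oscillations of $(B\circ H_n,n\geq1)$}

Let $H(u)=\int_0^ug^2$. By the strong law of large numbers, almost surely $H_n(u)\to H(u)$ for every rational $u\in[0,1]$. The $H_n$ are nondecreasing and $H$ is continuous, so this convergence is uniform on $[0,1]$. Since $B$ is uniformly continuous on $[0,H(1)+1]$,
\[
\|B\circ H_n-B\circ H\|\to0\qquad\text{almost surely.}
\]
Conditioning on the $U_i$ and using (a), we get $\E\|B\circ H_n\|^2\leq4\,\E H_n(1)=4H(1)$. The r.v.\ $\omega_K(B\circ H_n)$, $n\geq1$, are therefore uniformly integrable, and Lemma~\ref{lem:comp} yields
\[
\limsup_{n\to\infty}\E\,\omega_K(V_n)\leq\sqrt{2\pi}\;\E\,\omega_K(B\circ H).
\]
Finally $B\circ H$ is continuous and $\E\|B\circ H\|<+\infty$, so the right-hand side tends to $0$ as $K\to\infty$, by dominated convergence. This proves \eqref{eq:goal}, and with it Theorem~\ref{theo:main}.~$\Box$

\end{document}
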